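\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}

\title{A short proof of global convergence for\\
incomplete higher-order orthogonality iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incomplete higher-order orthogonality iteration (iHOOI) fits a Tucker model with
orthonormal factors to a partially observed tensor. Xu's convergence theorem
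states that, under a relative gap condition on singular values, every limit
point of the method is a KKT point, and the KKT residual tends to zero if the
iterates are bounded. Later analyses treat complete data and assume an additive
gap at the limit, so they do not cover this statement.

We give a short proof of the whole theorem by following the fitted tensor in
place of its factors. The size of the KKT residual depends only on the imputed
and fitted tensors, and one application of the Eckart--Young theorem shows that
the fitted tensor moves little during a sweep. No alignment of bases or
comparison of subspaces is needed, and rank-deficient limits need no separate
treatment.
\end{abstract}

\section{Introduction}

Approximation by a tensor of low multilinear rank is a standard way to compress
a multi-way array. It is commonly computed by the higher-order orthogonality
iteration (HOOI) \cite{DDV}. Xu \cite{Xu17} extended this method to a tensor
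$\cM\in\RR^{m_1\times\cdots\times m_N}$ that is known only on an index set
$\Omega$. Given ranks $1\le r_n\le m_n$, the extension addresses the problem
\begin{equation}\label{eq:prob}
\begin{aligned}
\min_{A,\cX}\ \ & g(A,\cX)=\tfrac12\big\|\cX-\cX\times_1A_1A_1^\top\cdots
\times_NA_NA_N^\top\big\|^2,\\
\text{s.t.}\ \ & A_n\in\RR^{m_n\times r_n},\ A_n^\top A_n=I\ \ (1\le n\le N),
\qquad \cP_\Omega(\cX)=\cP_\Omega(\cM).
\end{aligned}
\end{equation}
Here $A=(A_1,\dots,A_N)$, and $\cP_\Omega$ sets the entries outside $\Omega$ to
zero.

Our aim is a simple proof of the main theorem of that work,
\cite[Theorem 3.1]{Xu17}. Each update of the method makes one factor
stationary, and the difficulty is to show that all factors become stationary at
the same point. The usual remedy is to prove that successive factors, or their
column spaces, approach each other. Under Xu's hypothesis this can be false
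(Remark~\ref{rem:gap}). We avoid the issue by removing the factors from the
stationarity conditions.

\subsection{Related work}

We discuss the existing convergence proofs and then the sources of our tools.

\subsubsection*{Convergence of HOOI and iHOOI}

The argument in \cite{Xu17} rotates each new factor by the solution of a
weighted Procrustes problem, and bounds the change of the rotated core tensor by
repeated use of von Neumann's trace inequality. It treats imputation as a
gradient step, and finally compares rotated unfoldings at different stages of a
sweep. We keep its general plan, which is to obtain stationarity from a
sufficient decrease of $g$, but use none of its lemmas.

For complete data, Xu \cite{Xu18} later proved convergence of the factor
subspaces through a greedy variant of HOOI and the Kurdyka--\L ojasiewicz
inequality. Li, Wang and Yang \cite[Theorem 4.1]{LWY} gave a direct analysis,
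in which stationarity follows once the limits of two consecutive iterates are
shown to span the same subspaces. These results assume
$\sigma_{r_n}>\sigma_{r_n+1}$ at the limit point, in every mode in \cite{Xu18}
and in all but the last mode in \cite[Theorem 4.1(c)]{LWY}. They say more about
the subspaces than the theorem considered here. However, they allow neither
missing entries nor general rank-deficient limits.

\subsubsection*{Alternating methods and low-rank projection}

Following the represented tensor is a known device for alternating least
squares; see Espig, Hackbusch and Khachatryan \cite{EHK}. In a general tensor
format, stationarity is not determined by that tensor \cite[Remark 4.2]{EHK},
and their stationarity theorem assumes that certain ranks are preserved in the
limit. Lemma~\ref{lem:res} shows that this obstacle is absent for
\eqref{eq:prob}. It is a tensor version of the familiar orthogonality between a
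truncated SVD and its remainder.

Lemma~\ref{lem:growth} is the proximal normal inequality
\cite[Chapter 1]{CLSW} for matrices of bounded rank, whose normal cones are
studied in \cite{Luke}. We prove it in full but do not claim it as new. Our
treatment of the imputation step is the usual majorization argument for missing
data, as in \cite{Kiers}.

\subsection{Contributions}

\begin{itemize}
\renewcommand\labelitemi{--}
\item We prove both assertions of \cite[Theorem 3.1]{Xu17} under the original
hypothesis. The proof rests on one identity and one inequality, each verified in
a few lines. The only theorem quoted is that of Eckart and Young.
\item The same estimate gives a rate for the KKT residual and a conclusion for
unbounded iterates. We also show by a small example that the gap hypothesis
cannot simply be deleted.
\end{itemize}

\subsection{Notation and preliminaries}

All norms and inner products are Frobenius. As in \cite{KB}, $\times_n$ is the
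mode-$n$ product and $\cX_{(n)}$ is the mode-$n$ unfolding. Singular values are
listed in nonincreasing order and padded with zeros, and $0/0=0$ as in
\cite{Xu17}. By \emph{$r$ leading left singular vectors} of $G$ we mean the
first $r$ columns $U$ of the left factor in any full SVD of $G$. The
Eckart--Young theorem \cite{EY} states that, for any such $U$,
\begin{equation}\label{eq:EY}
\|G-UU^\top G\|\le\|G-Z\|\qquad\text{whenever }\operatorname{rank}Z\le r.
\end{equation}

For factors with orthonormal columns, define the \emph{fitted tensor}
\[
\cT=\cT(A,\cX)=\cX\times_1A_1A_1^\top\cdots\times_NA_NA_N^\top .
\]
It is the orthogonal projection of $\cX$ onto the subspace
$S(A)=\operatorname{range}A_1\otimes\cdots\otimes\operatorname{range}A_N$. Put
\begin{equation}\label{eq:G}
B_n=A_N\otimes\cdots\otimes A_{n+1}\otimes A_{n-1}\otimes\cdots\otimes A_1,
\qquad G_n=\big(\cX\times_{i\ne n}A_i^\top\big)_{(n)}=\cX_{(n)}B_n .
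\end{equation}
Neither matrix depends on $A_n$, and $B_n^\top B_n=I$. Unfolding $\cT$ and
applying Pythagoras' theorem give
\begin{equation}\label{eq:unf}
\cT_{(n)}=A_nA_n^\top G_nB_n^\top,\qquad
\|\cX-\cT\|^2=\|\cX_{(n)}-G_nB_n^\top\|^2+\|G_n-A_nA_n^\top G_n\|^2 .
\end{equation}

\subsection{Outline}

Section~\ref{sec:alg} recalls the method, and section~\ref{sec:conv} proves the
theorem. Section~\ref{sec:more} gives the two complements, on which the proof
does not depend. Section~\ref{sec:end} concludes.

\section{Algorithm}\label{sec:alg}

One iteration consists of a HOOI sweep followed by an imputation. Ties among
singular values may be resolved arbitrarily.

\begin{algorithm}[iHOOI \cite{Xu17}]\label{alg}
Start from a feasible point $(A^0,\cX^0)$ of \eqref{eq:prob}. For
$k=0,1,\dots$, do the following.
\begin{enumerate}
\item For $n=1,\dots,N$, take as $A_n^{k+1}$ a matrix of $r_n$ leading left
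singular vectors of
\[
G_n^k=\big(\cX^k\times_{i<n}(A_i^{k+1})^\top\times_{i>n}(A_i^k)^\top\big)_{(n)} .
\]
\item Set $\cX^{k+1}=\cP_\Omega(\cM)+\cP_{\Omega^c}\big(\cT(A^{k+1},\cX^k)\big)$.
\end{enumerate}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We first express the optimality conditions through $\cX$ and $\cT$, and then
bound the movement of $\cT$.

\subsection{First-order optimality conditions}

The KKT system of \eqref{eq:prob}, written $\nabla\cL_g=0$ in
\cite[(3.1)]{Xu17}, is
\begin{subequations}\label{eq:kkt}
\begin{align}
G_nG_n^\top A_n-A_n\Lambda_n&=0\quad(1\le n\le N),\label{eq:kkta}\\
\cX-\cT(A,\cX)+\cP_\Omega(\cY)&=0,\label{eq:kktb}\\
A_n^\top A_n-I&=0\quad(1\le n\le N),\\
\cP_\Omega(\cX-\cM)&=0,
\end{align}
\end{subequations}
with symmetric multipliers $\Lambda_n$ and a tensor multiplier $\cY$.
Accordingly, $\nabla\cL_g$ denotes the collection of left-hand sides (see also
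Remark~\ref{rem:lag}). The last two equations hold at every iterate. At any
feasible point we choose
\begin{equation}\label{eq:mult}
\Lambda_n=A_n^\top G_nG_n^\top A_n,\qquad
\cY=\cP_\Omega\big(\cT(A,\cX)-\cX\big).
\end{equation}
These multipliers are continuous in $(A,\cX)$, and they turn the left side of
\eqref{eq:kktb} into $\cP_{\Omega^c}(\cX-\cT)$. The factors can be removed from
\eqref{eq:kkta} as well. Define
\[
R_n(\cX,\cT)=(\cX-\cT)_{(n)}\cT_{(n)}^\top .
\]

\begin{lemma}\label{lem:res}
At a feasible point $(A,\cX)$, with $\cT=\cT(A,\cX)$ and $\Lambda_n$ as in
\eqref{eq:mult},
\[
\|G_nG_n^\top A_n-A_n\Lambda_n\|=\|R_n(\cX,\cT)\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:G} and \eqref{eq:unf}, we have
$\cX_{(n)}\cT_{(n)}^\top=G_nG_n^\top A_nA_n^\top$ and
$\cT_{(n)}\cT_{(n)}^\top=A_n\Lambda_nA_n^\top$. Hence
$R_n(\cX,\cT)=(G_nG_n^\top A_n-A_n\Lambda_n)A_n^\top$. Right multiplication by
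$A_n^\top$ preserves the norm.
\end{proof}

\begin{remark}\label{rem:lag}
The Lagrangian in \cite{Xu17} is
$g+\frac12\sum_n\langle\Lambda_n,A_n^\top A_n-I\rangle
+\langle\cY,\cP_\Omega(\cX-\cM)\rangle$. Differentiating it literally changes
only the normalization of $\Lambda_n$. Indeed, at a feasible point
$\nabla_{\cX}g=\cX-\cT$ and, by \eqref{eq:unf},
$\nabla_{A_n}g=-(I-A_nA_n^\top)G_nG_n^\top A_n$. So the literal gradient, with
$\Lambda_n=0$ and the same $\cY$, agrees up to sign with the left sides of
\eqref{eq:kkt} under \eqref{eq:mult}. The theorem below therefore holds with
either reading of $\nabla\cL_g$.
\end{remark}

\subsection{Convergence result}

A relative gap leaves room to enlarge the discarded part of an SVD without
changing the truncation. This is our only use of the gap.

\begin{lemma}\label{lem:growth}
Suppose $\sigma_{r+1}(G)\le\rho\,\sigma_r(G)$ with $0<\rho<1$. Let $U$ consist
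of $r$ leading left singular vectors of $G$, and let $W=UU^\top G$. Then every
$Z$ of rank at most $r$ satisfies
\[
\|G-Z\|^2-\|G-W\|^2\ge(1-\rho)\|W-Z\|^2 .
\]
\end{lemma}

\begin{proof}
Let $E=G-W$. The matrix $W+E/\rho$ arises from the SVD of $G$ by dividing
$\sigma_{r+1},\sigma_{r+2},\dots$ by $\rho$. The singular values remain in
order, so $W$ is also a truncated SVD of this matrix. By \eqref{eq:EY},
$\|E/\rho\|^2\le\|E/\rho+W-Z\|^2$, which expands to
$2\langle E,W-Z\rangle\ge-\rho\|W-Z\|^2$. Therefore
\[
\|G-Z\|^2-\|E\|^2=\|W-Z\|^2+2\langle E,W-Z\rangle\ge(1-\rho)\|W-Z\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}[Global convergence of iHOOI; {\cite[Theorem 3.1]{Xu17}}]
\label{thm}
Suppose that the iterates $(A^k,\cX^k)$ of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:gap}
\limsup_{k\to\infty}\frac{\sigma_{r_n+1}(G_n^k)}{\sigma_{r_n}(G_n^k)}<1
\qquad(1\le n\le N).
\end{equation}
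\begin{enumerate}
\item[(i)] Every finite limit point of the iterates satisfies \eqref{eq:kkt}
with suitable multipliers.
\item[(ii)] If $\{\cP_{\Omega^c}(\cX^k)\}$ is bounded, then
$\nabla\cL_g(A^k,\cX^k,\Lambda^k,\cY^k)\to0$ for suitable multipliers
$\Lambda^k,\cY^k$.
\end{enumerate}
In both cases the multipliers may be taken from \eqref{eq:mult}.
\end{theorem}

\begin{remark}\label{rem:gap}
Condition \eqref{eq:gap} allows $\sigma_{r_n}(G_n^k)$ to vanish or tend to
zero, and then the factor subspaces need not settle. For instance, take a fully
observed $3\times3\times3$ tensor of rank one and $r_1=r_2=r_3=2$. Then
\eqref{eq:gap} holds, yet at each step the second column of a factor may be any
unit vector orthogonal to the first.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
Choose $\rho\in(0,1)$ and $k_0$ such that
$\sigma_{r_n+1}(G_n^k)\le\rho\,\sigma_{r_n}(G_n^k)$ for all $n$ and all
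$k\ge k_0$. Denote the fitted tensor and its squared error after $n$ updates of
sweep $k$ by
\[
\cT_n^k=\cT\big((A_{\le n}^{k+1},A_{>n}^k),\cX^k\big),\qquad
d_n^k=\|\cX^k-\cT_n^k\|^2\qquad(0\le n\le N).
\]

\emph{The fitted tensor moves little.} Let $k\ge k_0$. Apply
Lemma~\ref{lem:growth} with $G=G_n^k$, $U=A_n^{k+1}$ and
$Z=A_n^k(A_n^k)^\top G_n^k$. The $n$th update leaves $G_n$ and $B_n$ unchanged,
so by \eqref{eq:unf} the lemma reads
\[
d_{n-1}^k-d_n^k\ge(1-\rho)\|\cT_n^k-\cT_{n-1}^k\|^2 .
\]
Next, $\cT_0^{k+1}$ is the point of $S(A^{k+1})$ nearest to $\cX^{k+1}$, and
$\cT_N^k$ also lies in $S(A^{k+1})$. Since
$\cX^{k+1}-\cT_N^k=\cP_\Omega(\cX^k-\cT_N^k)$, we get
\[
d_0^{k+1}\le\|\cX^{k+1}-\cT_N^k\|^2=d_N^k-\|\cP_{\Omega^c}(\cX^k-\cT_N^k)\|^2 .
\]
Adding these $N+1$ inequalities yields
\begin{equation}\label{eq:dec}
d_0^k-d_0^{k+1}\ge(1-\rho)\sum_{n=1}^N\|\cT_n^k-\cT_{n-1}^k\|^2
+\|\cP_{\Omega^c}(\cX^k-\cT_N^k)\|^2 .
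\end{equation}
Thus the nonnegative sequence $(d_0^k)_{k\ge k_0}$ is nonincreasing, its
differences tend to zero, and
\[
\delta_k:=\sum_{n=1}^N\|\cT_n^k-\cT_{n-1}^k\|
+\|\cP_{\Omega^c}(\cX^k-\cT_N^k)\|\longrightarrow0 .
\]

\emph{The residuals are small.} The columns of $A_n^{k+1}$ are eigenvectors of
$G_n^k(G_n^k)^\top$. Hence Lemma~\ref{lem:res}, applied just after the $n$th
update, gives $R_n(\cX^k,\cT_n^k)=0$. Subtracting this from
$R_n(\cX^k,\cT_0^k)$, we obtain
\[
R_n(\cX^k,\cT_0^k)=(\cX^k-\cT_0^k)_{(n)}D^\top-D\,(\cT_n^k)_{(n)}^\top,
\qquad D=(\cT_0^k-\cT_n^k)_{(n)} .
\]
Here $\|D\|\le\delta_k$, and both $\cX^k-\cT_0^k$ and $\cT_n^k$ are orthogonal
projections of $\cX^k$. This proves the first of the bounds
\begin{equation}\label{eq:bound}
\|R_n(\cX^k,\cT_0^k)\|\le2\|\cX^k\|\,\delta_k,\qquad
\|\cP_{\Omega^c}(\cX^k-\cT_0^k)\|\le\delta_k,
\end{equation}
and the second is the triangle inequality.

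By Lemma~\ref{lem:res} and \eqref{eq:mult}, the left sides of \eqref{eq:bound}
are the norms of the residuals of \eqref{eq:kkta} and \eqref{eq:kktb} at
$(A^k,\cX^k)$. So $\nabla\cL_g\to0$ along every subsequence on which $\cX^k$ is
bounded. Taking a convergent subsequence gives (i) by continuity. Taking the
whole sequence gives (ii), because $\cP_\Omega(\cX^k)$ is constant.
\end{proof}

\section{Further results}\label{sec:more}

\subsection{Decay of the residual}

Let $\varepsilon_k$ be the largest norm of a left side of \eqref{eq:kkt} at
$(A^k,\cX^k)$, with the multipliers \eqref{eq:mult}.

\begin{corollary}
Under \eqref{eq:gap}, $\min_{K\le k<2K}\varepsilon_k\to0$ as $K\to\infty$,
whether or not the iterates are bounded. If they are bounded, this minimum is
$o(K^{-1/2})$.
\end{corollary}

\begin{proof}
By \eqref{eq:dec} and the Cauchy--Schwarz inequality,
$\sum_k\delta_k^2<\infty$. Hence
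$\min_{K\le k<2K}\delta_k^2\le K^{-1}\sum_{k\ge K}\delta_k^2=o(1/K)$. Also
$\|\cX^{k+1}-\cX^k\|=\|\cP_{\Omega^c}(\cX^k-\cT_N^k)\|\le\delta_k$, so
Cauchy--Schwarz gives $\|\cX^k\|=O(\sqrt k)$. Both claims now follow, since
$\varepsilon_k\le(1+2\|\cX^k\|)\delta_k$ by \eqref{eq:bound}.
\end{proof}

\subsection{Behavior without the gap condition}

If \eqref{eq:gap} is omitted, an unfavorable resolution of ties can make the
method cycle between nonstationary points, even for complete data.

\begin{example}
Let $(r_1,r_2,r_3)=(2,3,2)$, and let $\cM\in\RR^{3\times4\times3}$ be fully
observed, with nonzero entries
\[
\cM_{111}=\cM_{212}=\cM_{122}=\cM_{221}=\cM_{141}=\cM_{242}=1,\qquad
\cM_{333}=2 .
\]
Write $e_i$ for the standard basis vectors. Put
$U_i=[e_3,e_i]\in\RR^{3\times2}$ for $i=1,2$, and
$V=[e_3,e_2,e_1]\in\RR^{4\times3}$. At $A=(U_i,V,U_j)$ we have
\[
G_1G_1^\top=G_3G_3^\top=\operatorname{diag}(1,1,4),\qquad
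G_2G_2^\top=4e_3e_3^\top+
\begin{cases}
e_2e_2^\top,&i\ne j,\\
(e_1+e_4)(e_1+e_4)^\top,&i=j.
\end{cases}
\]
Thus $U_1$ and $U_2$ are always valid updates in modes 1 and 3, and $V$ is a
valid update in mode 2 when $i\ne j$. One sweep can therefore lead from
$(U_1,V,U_1)$ to $(U_2,V,U_2)$, and the next can lead back. At both points,
$G_2G_2^\top e_1=e_1+e_4$ lies outside the range of $V$. So \eqref{eq:kkta}
fails for every $\Lambda_2$.
\end{example}

\section{Conclusions}\label{sec:end}

Stationarity of \eqref{eq:prob} in mode $n$ is the equation
$(\cX-\cT)_{(n)}\cT_{(n)}^\top=0$, which contains no factor matrix. It holds
exactly after the $n$th update, and under a relative gap the fitted tensors
within a sweep approach one another. These two facts, with the decrease from the
imputation step, give Xu's convergence theorem for iHOOI, and for HOOI when all
entries are observed.

\end{document}
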